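\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}

\title{A branch-and-bound algorithm with optimal smoothed complexity for
generalized linear multiplicative programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a product of powers of positive affine functions
over a polytope. For $\bar p$ positive exponents, Zhang gave an outer-space
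branch-and-bound algorithm with an iteration bound of order
$\epsilon^{-\bar p}$. We give an algorithm that branches in dimension $r$,
where $r=\bar p-1$ if the exponents have a nonnegative sum and $r=\bar p$
otherwise. Suppose that each factor with a positive exponent varies by a ratio
of at most $e^L$, and that the positive exponents, and no other data, are
randomly perturbed by a relative amount $\sigma\geq0$. The expected number of
convex subproblems is then of order at most
\[
\Big(\frac{L}{\sqrt{\epsilon+\sigma L}}\Big)^{r}
\ln\Big(2+\frac{\min\{1,\sigma L\}}{\epsilon}\Big).
\]
This is $(L/\sqrt\epsilon)^r$ in the worst case $\sigma=0$, and it is
logarithmic in $1/\epsilon$ for every $\sigma>0$, uniformly over all polytopes.
We prove a lower bound of the same order, jointly in $L$, $\sigma$ and
$\epsilon$, for every method that explores the feasible domain by solving
convex programs. A logarithmic bound also holds when the exponents are fixed
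and the constant terms of the factors are perturbed.

\medskip\noindent\textbf{Keywords} Global optimization $\cdot$ Linear
multiplicative program $\cdot$ Branch-and-bound $\cdot$ Smoothed analysis
$\cdot$ Oracle complexity

\smallskip\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$
90C30 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

The subject of this paper is the generalized linear multiplicative program
\[
({\rm GLMP})\quad\left\{
\begin{aligned}
&\min~h(x)=\prod_{j=1}^p\ell_j(x)^{\alpha_j},\qquad
\ell_j(x):=c_j^\top x+d_j,\\
&~{\rm s.t.}~~x\in\X:=\{x\in\R^n: Ax\leq b\}.
\end{aligned}\right.
\]
Here $p\geq2$, $A\in\R^{m\times n}$, $\X$ is a nonempty polytope, and every
$\ell_j$ is positive on $\X$. The exponents $\alpha_1,\dots,\alpha_{\bar p}$ are
positive, with $\bar p\geq1$, and the others are negative. A point $x\in\X$ is
called $\epsilon$-optimal if $\ln h(x)\leq\min_\X\ln h+\epsilon$. We write
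$\underline\ell_j$ and $\overline\ell_j$ for the minimum and maximum of $\ell_j$
over $\X$, and $L$ for any number such that
\begin{equation}\label{range}
L\geq1,\qquad \overline\ell_j/\underline\ell_j\leq e^L\quad(j=1,\dots,\bar p).
\end{equation}

Products of this kind combine criteria that have no common unit, and they occur
in finance, layout design and multiple-objective decision making; see
\cite{KK,Zhang} and the references there. The problem is NP-hard already for
$p=2$ and $\alpha_1=\alpha_2=1$ \cite{Matsui}.

Solution methods include parametric algorithms \cite{KK}, outer approximation
\cite{KYK} and branch-and-bound (BB) algorithms \cite{Jiao,Zhang}. Our starting
point is the simplicial algorithm of Zhang \cite{Zhang}, which branches only on
the factors with positive exponents. With $\underline t_j=1/\overline\ell_j$ and
$\overline t_j=1/\underline\ell_j$, the main theorem of that paper states the
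iteration bound
\begin{equation}\label{zhang}
\left\lfloor\frac{\prod_{j=1}^{\bar p}(\overline t_j-\underline t_j)}
{\sqrt{\bar p+1}}
\left(\frac{\sqrt2\,\bar p\sum_{j=1}^{\bar p}\alpha_j/\underline t_j}{\epsilon}
\right)^{\bar p}\right\rfloor .
\end{equation}
If all ratios in \eqref{range} equal $e^L$, this is of order at least
$(e^L/\epsilon)^{\bar p}$. Approximation schemes were given by Depetrini and
Locatelli \cite{DL} for products of ratios, and by Goyal and Ravi \cite{GR} and
Mittal and Schulz \cite{MS} for classes of low-rank objectives. They depend on
the logarithms of the ranges, but they too need a power of $1/\epsilon$ that
grows with the number of factors. The same holds for approximate Pareto sets,
whose size is $O((L/\epsilon)^{p-1})$ \cite{PY}. It is classical that
second-order approximation replaces $1/\epsilon$ by $1/\sqrt\epsilon$ in such
counts; see Dudley \cite{Dudley} for convex bodies, \cite{Rote,DDY} for convex
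curves, and Vavasis \cite{Vavasis} for indefinite quadratic programs.

Bounds that are logarithmic in $1/\epsilon$ are known for BB methods under
growth conditions at the minimizers \cite{DK,WSB,Munos}. Their constants depend
on the instance and are not bounded uniformly. Smoothed analysis \cite{ST} asks
for a uniform bound after a small random perturbation. Cortild and Cartis
\cite{CC} recently obtained logarithmic bounds of this type for local methods.
The closest result on global minimization that we know is due to Kelner and
Nikolova \cite{KN}. They minimize a low-rank quasi-concave function in expected
polynomial time after a small random rotation of the objective, over integral
polytopes with polynomially bounded coordinates. In GLMP the polytope is
arbitrary, and $h$ need not be quasi-concave.

We propose an outer-space cubical BB algorithm (OSCBBA). Let $r=\bar p-1$ if
$\sum_{j=1}^p\alpha_j\geq0$ and $r=\bar p$ otherwise, and define
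\begin{equation}\label{Gamma}
\Gamma_r(L,\sigma,\epsilon):=\Big(\frac{L}{\sqrt{\epsilon+\sigma L}}\Big)^{r}
\ln\Big(2+\frac{\min\{1,\sigma L\}}{\epsilon}\Big).
\end{equation}
The results are as follows. All implied constants depend only on the
unperturbed exponents.

a) On every instance, OSCBBA stops after $O((L/\sqrt\epsilon)^r)$ iterations
(Theorem~\ref{worst}). An iteration solves $2^r$ convex programs, which are
linear programs if all exponents are positive.

b) Let each positive exponent be multiplied by an independent uniform number in
$[1,1+\sigma]$. Then OSCBBA solves the perturbed instance in
$O(\Gamma_r(L,\sigma,\epsilon))$ iterations on average (Theorem~\ref{main}, the
main result). For $\sigma>0$ this is
\[
O\big((L/\sigma)^{r/2}\ln(2/\epsilon)\big).
\]
Only $\bar p$ numbers are random, no nondegeneracy is assumed, and $m$ and $n$
do not appear. The analysis also covers the random exponents used in the
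experiments of \cite{Zhang} (Corollary~\ref{uniform}).

c) No deterministic or randomized method that learns about $\X$ by solving
convex programs can improve the order $\Gamma_r(L,\sigma,\epsilon)$
(Theorem~\ref{lower}). Thus a) and b) are both optimal in this model, including
the value of $r$ and the logarithm.

d) If the exponents must stay fixed, for instance all equal to one, a bound
logarithmic in $1/\epsilon$ follows from perturbing at most $p-1$ of the
constants $d_j$ (Theorem~\ref{constants}).

Several ingredients are borrowed. The reformulation combines the
arithmetic--geometric mean parametrization of \cite{KK,KYK} with the idea in
\cite{Zhang} of leaving the negative exponents in the subproblem. The search
rule, and its analysis through near-optimal sets, follow optimistic optimization
\cite{Munos,BCG}. The square root in a) is the classical effect recalled above.
The volume estimate behind b) uses Minty's change of variables \cite{Minty}, in
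the way it is used in optimal transport \cite{MPW,CPT}. To our knowledge, the
uniform bounds b) and d) and the matching lower bound c) are new. As in
\cite{Zhang}, subproblems are assumed to be solved exactly, and we count them
rather than bit operations.

Sect.~\ref{s2} reformulates the problem and Sect.~\ref{s3} derives the bounding
rule. Sect.~\ref{s4} presents the algorithm with its convergence and complexity
analysis. Sect.~\ref{s5} proves the lower bound, and Sect.~\ref{s6} concludes.

\section{Problem reformulation}\label{s2}

Let $J^+=\{1,\dots,\bar p\}$ and $J^-=\{\bar p+1,\dots,p\}$, and put
\[
\alpha_+=\sum_{j\in J^+}\alpha_j,\qquad
\alpha_-=\sum_{j\in J^-}|\alpha_j|,\qquad
g(x)=\sum_{j\in J^-}\alpha_j\ln\ell_j(x).
\]
Taking logarithms turns GLMP into
\[
({\rm P}):\quad \nu^*:=\min_{x\in\X}\nu(x),\qquad
\nu(x):=\sum_{j=1}^p\alpha_j\ln\ell_j(x).
\]
Set $a_j=\alpha_j$ and $y_j=\ell_j$ for $j\in J^+$. We distinguish two cases.

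\emph{Case I:} $\alpha_+\geq\alpha_-$. Put $r=\bar p-1$ and $W=\alpha_+$.

\emph{Case II:} $\alpha_+<\alpha_-$. Put $r=\bar p$ and $W=2\alpha_-$, and add
the constant factor $y_{r+1}\equiv1$ with the exponent
$a_{r+1}=2\alpha_--\alpha_+$.

In both cases $\nu=g+\sum_{j=1}^{r+1}a_j\ln y_j$, the numbers $w_j:=a_j/W$ are
positive with sum one, and $W\geq\alpha_-$. Whenever needed, a vector
$s\in\R^r$ is extended by $s_{r+1}=0$. Define
\[
\phi(x,s):=g(x)+W\ln\Big(\sum_{j=1}^{r+1}w_je^{s_j}y_j(x)\Big)
-\sum_{j=1}^{r+1}a_js_j,
\qquad s_j(x):=\ln\frac{y_{r+1}(x)}{y_j(x)} .
\]
Let $\Q^0\subset\R^r$ be the cube of side $2L$ whose lowest vertex has the
coordinates $\ln(\min_\X y_{r+1}/\max_\X y_j)$, $j=1,\dots,r$. By \eqref{range},
$s(x)\in\Q^0$ for all $x\in\X$. The outer-space problem is
\[
({\rm EP}):\quad\min_{s\in\Q^0}\psi(s),\qquad
\psi(s):=\min_{x\in\X}\phi(x,s).
\]

To compare P with EP we need an elementary lemma, whose quadratic upper bound is
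Hoeffding's \cite{Hoeffding}. For a positive probability vector $\pi$ and
$z\in\R^{r+1}$, let
\[
D_\pi(z):=\ln\sum_j\pi_je^{z_j}-\sum_j\pi_jz_j,\qquad
\osc z:=\max_jz_j-\min_jz_j .
\]

\begin{lemma}\label{jensen}
With $\pi_{\min}=\min_j\pi_j$,
\[
\ln\big(1+\tfrac12\pi_{\min}^3(\osc z)^2\big)\leq D_\pi(z)
\leq\min\big\{\tfrac18(\osc z)^2,\ \osc z\big\}.
\]
\end{lemma}

\begin{proof}
Clearly $D_\pi(z)\leq\max_jz_j-\min_jz_j$. The function
$\lambda\mapsto D_\pi(\lambda z)$ and its derivative vanish at $0$. Its second
derivative is the variance of $z$ under weights proportional to
$\pi_je^{\lambda z_j}$, which is at most $(\osc z)^2/4$. This proves the upper
bound. Next let $u_j=z_j-\sum_i\pi_iz_i$. Then
$e^{D_\pi(z)}=1+\sum_j\pi_j(e^{u_j}-1-u_j)$, and all summands are nonnegative.
The largest $u_j$ is at least $\pi_{\min}\osc z$, and $e^u-1-u\geq u^2/2$ for
$u\geq0$. This proves the lower bound.
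\end{proof}

\begin{theorem}\label{equiv}
For all $x\in\X$ and $s\in\R^r$,
\begin{equation}\label{identity}
\phi(x,s)=\nu(x)+WD_w(s-s(x))\geq\nu(x).
\end{equation}
Consequently $\min_{\R^r}\psi=\min_{\Q^0}\psi=\nu^*$, and every minimizer $x$ of
$\phi(\cdot,s)$ over $\X$ satisfies $\nu(x)\leq\psi(s)$.
\end{theorem}

\begin{proof}
Since $e^{s_j}y_j(x)=y_{r+1}(x)e^{s_j-s_j(x)}$, we have
\[
\phi(x,s)=g(x)+W\ln y_{r+1}(x)-\sum_ja_js_j(x)+WD_w(s-s(x)).
\]
The first three terms add up to $\nu(x)$. The last is nonnegative by
Lemma~\ref{jensen} and vanishes at $s=s(x)\in\Q^0$. The other claims follow.
\end{proof}

\begin{theorem}\label{convex}
For fixed $s$, the function $\phi(\cdot,s)$ is quasiconvex on
$\Omega:=\{x:\ell_j(x)>0,\ j=1,\dots,p\}$. A minimizer over $\X$ is obtained from
one convex program, and from one linear program if $J^-=\emptyset$.
\end{theorem}

\begin{proof}
Write $\sum_jw_je^{s_j}y_j(x)=\hat c^\top x+\hat d$ and
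$G(x)=\prod_{j\in J^-}\ell_j(x)^{|\alpha_j|/W}$. Up to a constant,
$\phi(x,s)=W\ln\big((\hat c^\top x+\hat d)/G(x)\big)$. The function $G$ is
concave because $\alpha_-\leq W$, and this gives quasiconvexity. If
$J^-=\emptyset$, it suffices to minimize $\hat c^\top x$. In general, the
substitution $(\xi,\tau)=(x,1)/(\hat c^\top x+\hat d)$ from fractional
programming \cite{ChC,Schaible} leads to
\[
\max\Big\{\tau^{1-\alpha_-/W}\prod_{j\in J^-}
(c_j^\top\xi+d_j\tau)^{|\alpha_j|/W}:\
A\xi\leq b\tau,\ \hat c^\top\xi+\hat d\tau=1,\ \tau\geq0\Big\}.
\]
The objective is a weighted geometric mean of linear functions, hence concave.
As $\X$ is nonempty and bounded, $A\xi\leq0$ forces $\xi=0$. Thus every feasible
point has $\tau>0$ and corresponds to $x=\xi/\tau\in\X$.
\end{proof}

If $r=0$, these two theorems solve GLMP by a single convex program, and we count
zero iterations. The next two sections describe the method for $r\geq1$.

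\section{One-point bounding approach}\label{s3}

Let $\Q\subset\R^r$ be an axis-parallel cube with centre $s_\Q$ and side
$\delta$, and let $x_\Q$ minimize $\phi(\cdot,s_\Q)$ over $\X$. Define
\[
LB(\Q):=\psi(s_\Q)-\eta(\delta),\qquad
\eta(\delta):=W\min\{\delta^2/8,\ \delta\}.
\]
This number need not bound $\psi$ on $\Q$. It bounds $\nu$ on the part of $\X$
that is mapped into $\Q$, which is all that a BB search requires.

\begin{theorem}\label{valid}
If $x\in\X$ and $s(x)\in\Q$, then $\nu(x)\geq LB(\Q)$.
\end{theorem}

\begin{proof}
All $r+1$ entries of $s_\Q-s(x)$ lie in $[-\delta/2,\delta/2]$. By
\eqref{identity} and Lemma~\ref{jensen},
$\psi(s_\Q)\leq\phi(x,s_\Q)\leq\nu(x)+\eta(\delta)$.
\end{proof}

We call $\Q$ \emph{critical} if $LB(\Q)\leq\nu^*$. The next theorem shows that a
critical cube is nearly optimal throughout, so that critical cubes can be
counted by volume.

\begin{theorem}\label{critical}
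If $\Q$ is critical and has side $\delta$, then
$\psi(s)\leq\nu^*+4\eta(\delta)$ for all $s\in\Q$.
\end{theorem}

\begin{proof}
Write $s=s_\Q+z$, so that $\osc z\leq\delta$. Let $\pi$ be the probability vector
proportional to $\big(w_j\exp((s_\Q)_j)\,y_j(x_\Q)\big)_j$. By the definition of
$\phi$ and Lemma~\ref{jensen},
\[
\phi(x_\Q,s_\Q+z)+\phi(x_\Q,s_\Q-z)
=2\psi(s_\Q)+WD_\pi(z)+WD_\pi(-z)\leq2\nu^*+4\eta(\delta).
\]
The first term on the left is at least $\psi(s)$, and the second is at least
$\nu^*$.
\end{proof}

\section{A cubical branch-and-bound algorithm}\label{s4}

\subsection{Subdivision rule and algorithm}

A cube is subdivided by halving all its sides, which produces $2^r$ cubes.
Repeated subdivision of $\Q^0$ produces the \emph{dyadic cubes}. Their sides are
$\delta=2L\cdot2^{-i}$, $i\geq0$, and there are $(2L/\delta)^r$ dyadic cubes of
side $\delta$. We denote by $K_\delta$ the number of those that are critical.

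\medskip\noindent\textbf{Algorithm} (OSCBBA)

\noindent\textbf{Step 0 (Initialization).} Compute $\underline\ell_j$ and
$\overline\ell_j$ for $j\in J^+$, take $L$ satisfying \eqref{range}, and form
$\Q^0$. Compute $x_{\Q^0}$ and $LB(\Q^0)$. Set $\hat x=x_{\Q^0}$ and
$\Xi=\{\Q^0\}$.

\noindent\textbf{Step 1 (Selection).} Choose $\Q\in\Xi$ with the least $LB(\Q)$,
breaking ties by a fixed rule.

\noindent\textbf{Step 2 (Termination).} If $\nu(\hat x)-LB(\Q)\leq\epsilon$, stop
and return $\hat x$.

\noindent\textbf{Step 3 (Subdivision).} Replace $\Q$ in $\Xi$ by its $2^r$
subcubes.

\noindent\textbf{Step 4 (Bounding).} For each new cube $\Q'$ compute $x_{\Q'}$
and $LB(\Q')$, and set $\hat x=x_{\Q'}$ if $\nu(x_{\Q'})<\nu(\hat x)$. Go to
Step 1.

\medskip
The number $K$ of iterations is the number of subdivisions. In total,
$2\bar p+1+2^rK$ convex programs are solved.

\begin{theorem}\label{worst}
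Let $\epsilon>0$. Every cube subdivided by {\rm OSCBBA} is critical and has side
$\delta>\sqrt{8\epsilon/W}$. The algorithm returns an $\epsilon$-optimal point,
and
\[
K\leq2\Big(\frac{WL^2}{2\epsilon}\Big)^{r/2}.
\]
\end{theorem}

\begin{proof}
The cubes in $\Xi$ always cover $\Q^0$, so one of them contains $s(x^*)$, where
$x^*$ solves P. By Theorem~\ref{valid}, the selected cube $\Q$ has
$LB(\Q)\leq\nu^*$. Hence it is critical, and $\hat x$ is $\epsilon$-optimal if
the algorithm stops. By Theorem~\ref{equiv},
$\nu(\hat x)\leq\nu(x_\Q)\leq LB(\Q)+\eta(\delta)$. So $\Q$ is subdivided only if
$W\delta^2/8>\epsilon$. The numbers $(2L/\delta)^r$ for these sides form a
geometric progression of ratio $2^r\geq2$, whose largest term is below
$(WL^2/(2\epsilon))^{r/2}$.
\end{proof}

\subsection{Complexity under perturbation of the exponents}

Fix a nominal exponent vector $\alpha^0$ and $\sigma\in[0,1]$. Let $\alpha$ be
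uniformly distributed on the box
\[
H_\sigma:=\{\alpha:\ \alpha_j^0\leq\alpha_j\leq(1+\sigma)\alpha_j^0\ (j\in J^+),
\ \ \alpha_j=\alpha_j^0\ (j\in J^-)\}.
\]
The polytope and the factors are arbitrary, but are fixed before $\alpha$ is
drawn. The algorithm receives $\alpha$ and does not need to know $\alpha^0$ or
$\sigma$.

Put $M=\max\{\alpha^0_+,\alpha_-\}$, so that $W\leq2M$ on $H_\sigma$. Let $r_0$
be the value of $r$ for $\alpha^0$. Since $\alpha_+\geq\alpha_+^0$, we have
$r\leq r_0$ on $H_\sigma$. We write $\gamma_k$ for the geometric mean of the $k$
smallest positive entries of $\alpha^0$, $\|\cdot\|$ for the Euclidean norm, and
$\omega_k$ for the volume of the unit ball in $\R^k$.

The first lemma is a version for boxes of the Minty-type estimates in
\cite{MPW,CPT}.

\begin{lemma}\label{minty}
Let $B_1,B_2\subset\R^k$ be axis-parallel boxes with positive side lengths
$\sigma_j$ and $\Lambda_j$, respectively. Let $F:B_2\to\R$ and $\eta\geq0$.
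Suppose that $T\subseteq B_1\times B_2$ is measurable and that every
$(a,u)\in T$ satisfies
\begin{equation}\label{nearmin}
F(u)-a^\top u\leq F(u')-a^\top u'+\eta\qquad\text{for all }u'\in B_2 .
\end{equation}
Then $\vol T\leq\omega_k(2\eta)^{k/2}\prod_{j=1}^k\sqrt{\sigma_j\Lambda_j}$.
\end{lemma}

\begin{proof}
Adding \eqref{nearmin} for two points $(a,u),(a',u')\in T$ gives
\begin{equation}\label{monotone}
(a-a')^\top(u-u')\geq-2\eta .
\end{equation}
Multiply $a_j$ and divide $u_j$ by $\sqrt{\Lambda_j/\sigma_j}$. This preserves
volume and \eqref{monotone}, and gives both boxes the sides
$\sqrt{\sigma_j\Lambda_j}$. Now pass to $v=a+u$ and $z=a-u$, which multiplies
volume by $2^k$. The variable $v$ ranges over a box of volume
$2^k\prod_j\sqrt{\sigma_j\Lambda_j}$. Two points with the same $v$ satisfy
\[
\|z-z'\|^2=-4(a-a')^\top(u-u')\leq8\eta .
\]
By the isodiametric inequality, a set of diameter at most $2\sqrt{2\eta}$ has
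volume at most $\omega_k(2\eta)^{k/2}$. Fubini's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{volume}
Let $\sigma>0$ and $\eta>0$. Fix Case I or Case II, let $r\geq1$ be its
dimension, and let $\mathcal E$ be the event that $\alpha$ falls in this case.
Then
\[
\E\big[\ind\vol\{s\in\Q^0:\psi(s)\leq\nu^*+\eta\}\big]
\leq\bar p\,\omega_r\Big(\frac{12\eta L}{\gamma_r\sigma}\Big)^{r/2}.
\]
\end{lemma}

\begin{proof}
On $\mathcal E$ the functions $g,y_j$ and the cube $\Q^0$ do not depend on
$\alpha$, while $\psi$ and $\nu^*$ depend continuously on it. In Case II let
$k=r+1$. In Case I let $k\in J^+$ be an index with the largest $\alpha_k^0$.
Introduce
\[
u_j=s_j-s_k+\ln(a_j/a_k),\qquad j=1,\dots,r+1 .
\]
Then $u_k=0$. For fixed $\alpha$, the map $s\mapsto u=(u_j)_{j\neq k}$ is an
affine bijection of $\R^r$ with determinant $\pm1$. Substitution gives
\[
\psi(s)=F_W(u)-\sum_{j\neq k}a_ju_j+\sum_{j=1}^{r+1}a_j\ln w_j,\qquad
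F_W(u):=\min_{x\in\X}\Big[g(x)+W\ln\sum_{j=1}^{r+1}e^{u_j}y_j(x)\Big].
\]
The function $F_W$ depends on $\alpha$ only through $W$. Since $\nu^*$ is the
minimum of $\psi$ over all of $\R^r$, the inequality $\psi(s)\leq\nu^*+\eta$
implies \eqref{nearmin} for $F_W$ and the pair $((a_j)_{j\neq k},u)$.

For $s\in\Q^0$, each difference $s_j-s_k$ lies in a fixed interval of length
$4L$. On $\mathcal E$, each $a_j$ varies by a factor of at most $2$; in Case II
this includes $a_{r+1}\in(\alpha_-,2\alpha_-)$. Hence $u$ lies in a fixed cube of
side $4L+2\ln2\leq6L$. By Lemma~\ref{minty}, for each fixed $W$ the pairs
$((a_j)_{j\neq k},s)$ that belong to the given case and satisfy $s\in\Q^0$ and
$\psi(s)\leq\nu^*+\eta$ have volume at most
\[
V:=\omega_r(2\eta)^{r/2}\prod_{j\neq k}\sqrt{6L\sigma\alpha_j^0}.
\]

The positive exponents have the density $\prod_{j\in J^+}(\sigma\alpha_j^0)^{-1}$.
In Case II, $W$ is constant and the $a_j$ with $j\neq k$ are exactly the positive
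exponents. The expectation is therefore at most
\[
V\prod_{j\neq k}(\sigma\alpha_j^0)^{-1}
=\omega_r\Big(\frac{12\eta L}{\gamma_r\sigma}\Big)^{r/2}.
\]
In Case I, use the coordinates $((\alpha_j)_{j\neq k},W)$, which have Jacobian
$\pm1$. Here $W$ ranges over an interval of length
$\sigma\alpha_+^0\leq\bar p\,\sigma\alpha_k^0$. Integrating over $W$ gives the
same bound with the extra factor $\bar p$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\epsilon\leq1$ and $0\leq\sigma\leq1$, and let $\alpha$ be uniform on
$H_\sigma$. For every polytope and all factors satisfying \eqref{range}, the
following hold.

{\rm(i)} The expected number of iterations of {\rm OSCBBA}, and the expected
number of convex programs that it solves, are at most
$C\,\Gamma_{r_0}(L,\sigma,\epsilon)$, where $C$ depends only on $\alpha^0$.

{\rm(ii)} If $\sigma>0$, and $\mathcal E$ and $r$ are as in Lemma~\ref{volume},
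then
\[
\E[\ind K]\leq\bar p\,\omega_r\Big(\frac{12ML}{\gamma_r\sigma}\Big)^{r/2}
\Big\lceil\log_2\big(1+L\sqrt{M/\epsilon}\big)\Big\rceil .
\]
\end{theorem}

\begin{proof}
Fix one of the two cases, with $r\geq1$, and suppose first that $\sigma>0$. The
critical dyadic cubes of side $\delta$ have total volume $K_\delta\delta^r$. By
Theorem~\ref{critical} they lie in the set $\{\psi\leq\nu^*+\eta\}$ with
$\eta=M\delta^2\min\{1,8/\delta\}\geq4\eta(\delta)$. Lemma~\ref{volume} yields
\begin{equation}\label{level}
\E[\ind K_\delta]\leq\bar p\,\omega_r
\Big(\frac{12ML}{\gamma_r\sigma}\Big)^{r/2}\min\{1,8/\delta\}^{r/2}.
\end{equation}
By Theorem~\ref{worst}, $K\leq\sum K_\delta$, where the sum is over the sides
$\delta=2L\cdot2^{-i}>2\sqrt{\epsilon/M}$. These satisfy
$2^i<L\sqrt{M/\epsilon}$, and (ii) follows.

For (i), let $C$ denote constants that depend only on $\alpha^0$. If
$\sigma L\leq\epsilon$, which includes $\sigma=0$, Theorem~\ref{worst} already
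gives $K\leq C\Gamma_r$ on $\mathcal E$. If $\sigma L>\epsilon$, put
$\theta=\min\{1,\sigma L\}$ and split the sides into three groups.
\begin{itemize}
\item For $\delta>1$, the bounds \eqref{level} decay geometrically as $\delta$
grows. Their sum is at most $C(L/\sigma)^{r/2}$.
\item Sides with $\sqrt\theta<\delta\leq1$ occur only if $\theta=\sigma L$. For
them $\sum K_\delta\leq\sum(2L/\delta)^r\leq2(2L/\sqrt{\sigma L})^r
=2^{r+1}(L/\sigma)^{r/2}$.
\item There are at most $C\ln(2+\theta/\epsilon)$ sides with
$2\sqrt{\epsilon/M}<\delta\leq\sqrt\theta$. By \eqref{level}, each contributes at
most $C(L/\sigma)^{r/2}$.
\end{itemize}
Since $\sigma L>\epsilon$, we have
$\sqrt{L/\sigma}\leq\sqrt2L/\sqrt{\epsilon+\sigma L}$. Thus
$\E[\ind K]\leq C\Gamma_r$ in all situations.

Finally, $L/\sqrt{\epsilon+\sigma L}\geq1/\sqrt2$. Therefore
$\Gamma_r\leq C\Gamma_{r_0}$ for $r\leq r_0$, and $\Gamma_{r_0}\geq1/C$. Adding
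the two cases bounds both $\E K$ and $\E[2\bar p+1+2^rK]$ by $C\Gamma_{r_0}$.
\end{proof}

The test family P3 in \cite{Zhang} draws its exponents at random from $[-1,1]$.
For uniform exponents of this kind, no further perturbation is needed.

\begin{corollary}\label{uniform}
Let $\alpha$ be uniform on $[-1,1]^p$, conditioned on exactly the first $\bar p$
entries being positive. For every polytope, all factors satisfying \eqref{range}
and $0<\epsilon\leq1$,
\[
\E K\leq C_0^{\,p}\,L^{\bar p/2}\ln(2L/\epsilon),
\]
where $C_0$ is an absolute constant.
\end{corollary}

\begin{proof}
Condition also on the negative exponents. Divide $(0,1]^{\bar p}$ into the boxes
$H_1$ with $\alpha^0_j=2^{-i_j}$, $i_j\geq1$. Such a box has probability
$\prod_j2^{-i_j}$, and on it $M\leq p$ and
$\gamma_r^{-r/2}\leq\prod_j2^{i_j/2}$. Moreover $\omega_rp^{r/2}\leq e^{\pi p}$,
because $e^{-\pi\|z\|^2}$ has integral one and is at least $e^{-\pi p}$ on the
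ball of radius $\sqrt p$. Apply Theorem~\ref{main}(ii) to both cases in each box,
and use $\sum_{i\geq1}2^{-i/2}=1+\sqrt2$. This gives
\[
\E K\leq2\bar p\,e^{\pi p}(1+\sqrt2)^{\bar p}(12L)^{\bar p/2}
\Big\lceil\log_2\big(1+L\sqrt{p/\epsilon}\big)\Big\rceil .\qedhere
\]
\end{proof}

A logarithmic bound also permits exact solution. The proof uses the isolation
argument familiar from smoothed discrete optimization \cite{BV}.

\begin{corollary}\label{exact}
Let $J^-=\emptyset$, let $A,b,c_j,d_j$ be rational with total encoding length
$N$, and let the linear programs return vertices. Let $\alpha$ be uniform on
$H_\sigma$ with $\sigma>0$, and let $0<\lambda<1$. For a suitable tolerance,
{\rm OSCBBA} returns an exact minimizer with probability at least $1-\lambda$.
The expected number of linear programs is at most
\[
C(L/\sigma)^{(p-1)/2}\big({\rm poly}(N)+\ln(1/(\sigma\lambda))\big),
\]
where $C$ depends only on $\alpha^0$.
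\end{corollary}

\begin{proof}
The values of the factors at the vertices are rationals of length polynomial in
$N$. So there is $\theta=2^{-{\rm poly}(N)}$ such that any two vertices $v,v'$
either agree in all factors or satisfy
$|\ln\ell_j(v)-\ln\ell_j(v')|\geq\theta$ for some $j$. In the second situation,
conditioning on the other exponents shows that $|\nu(v)-\nu(v')|\leq\epsilon$ has
probability at most $2\epsilon/(\theta\sigma\alpha_j^0)$. There are at most $4^m$
pairs of vertices. Take
$\epsilon=\frac12\,4^{-m}\lambda\theta\sigma\min\{1,\min_j\alpha_j^0\}$. With
probability at least $1-\lambda$, vertices whose values differ by at most
$\epsilon$ then have equal values. The concave function $\nu$ attains its minimum
at a vertex, so the returned vertex is optimal. Theorem~\ref{main}(i) gives the
count.
\end{proof}

\subsection{Complexity under perturbation of the constant terms}

In many models the exponents are part of the structure and should not be changed.
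We now keep them fixed.

\begin{theorem}\label{constants}
Consider an instance satisfying \eqref{range} with $r\geq1$. Let
$q=\min\{\bar p,p-1\}$ and $0<\sigma,\epsilon\leq1$. For $j=1,\dots,q$, replace
$d_j$ by $d_j+\zeta_j\overline\ell_j$, where the $\zeta_j$ are independent and
uniform on $[0,\sigma]$. Then {\rm OSCBBA}, applied to the perturbed instance
with the same $L$, satisfies
\[
\E K\leq C\big(L^r+\sigma^{-q/2}\ln(2/\epsilon)\big),
\]
where $C$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Adding a nonnegative constant to a factor preserves \eqref{range}. Scaling a
factor only translates the outer space and shifts $\nu$ and $\psi$ by a common
constant. So we may assume $\overline\ell_j=1$ for $j\leq q$. In this proof
$\ell_j$ denotes an unperturbed factor, while $\nu$, $\nu^*$, $\psi$ and $s(x)$
refer to the perturbed instance.

The sides $\delta>1$ contribute at most $2(2L)^r$ iterations. By
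Theorem~\ref{worst}, at most $C\ln(2/\epsilon)$ other sides contribute. It
therefore suffices to prove
\begin{equation}\label{goal}
\E K_\delta\leq C\sigma^{-q/2}\qquad(\delta\leq1).
\end{equation}

Let $\Q$ be a critical dyadic cube of side $\delta\leq1$. By \eqref{identity},
\[
\big(\nu(x_\Q)-\nu^*\big)+WD_w\big(s_\Q-s(x_\Q)\big)\leq W\delta^2/8 .
\]
Both terms are nonnegative. The lower bound in Lemma~\ref{jensen} then gives
\begin{equation}\label{close}
0\leq\nu(x_\Q)-\nu^*\leq W\delta^2/8,\qquad
\|s_\Q-s(x_\Q)\|_\infty\leq C\delta .
\end{equation}
Put $v_\Q=\big(-\ln(\ell_j(x_\Q)+\zeta_j)\big)_{j\leq q}$ and
$U_\Q=v_\Q+[0,\delta]^q$.

Suppose that $U_\Q$ meets $U_{\Q'}$ for another such cube $\Q'$, so that
$\|v_\Q-v_{\Q'}\|_\infty\leq\delta$. Then, for each $j\in J^+$, the logarithms of
the $j$th factor of the perturbed instance at $x_\Q$ and $x_{\Q'}$ differ by at
most $C\delta$. This is immediate for $j\leq q$. The only other possibility is
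$j=\bar p=p$, and there it follows from
$|\nu(x_\Q)-\nu(x_{\Q'})|\leq W\delta^2/8$. Hence
$\|s(x_\Q)-s(x_{\Q'})\|_\infty\leq C\delta$, and
$\|s_\Q-s_{\Q'}\|_\infty\leq C\delta$ by \eqref{close}. The centres lie on a grid
of spacing $\delta$. Thus no point belongs to more than $C$ of the sets $U_\Q$,
and
\begin{equation}\label{overlap}
K_\delta\,\delta^q\leq C\vol\Big(\bigcup_\Q U_\Q\Big).
\end{equation}

We now apply the lifting of \cite{Zhang} to the first $q$ factors. For
$t\in(0,\infty)^q$ let
\[
\Psi_\zeta(t):=\min_{x\in\X}\Big[\sum_{j>q}\alpha_j\ln\ell_j(x)
+\sum_{j\leq q}\alpha_j\big(t_j(\ell_j(x)+\zeta_j)-\ln t_j-1\big)\Big]
=\Psi_0(t)+\sum_{j\leq q}\alpha_j\zeta_jt_j .
\]
Since $ty-\ln t-1\geq\ln y$ for $t,y>0$, we have $\Psi_\zeta\geq\nu^*$. If
$(\ln t_j)_j=v_\Q+z$ with $z\in[0,\delta]^q$, then $t_j\geq1/2$ and
\[
\Psi_\zeta(t)\leq\nu(x_\Q)+\sum_{j\leq q}\alpha_j(e^{z_j}-1-z_j)
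\leq\nu^*+2W\delta^2 .
\]
So the volume in \eqref{overlap} is at most
$\int_{T_\zeta}dt/(t_1\cdots t_q)$, where
\[
T_\zeta:=\{t\in[1/2,\infty)^q:\Psi_\zeta(t)\leq\nu^*+2W\delta^2\}.
\]
For $t\in T_\zeta$, the pair $((-\alpha_j\zeta_j)_j,t)$ satisfies
\eqref{nearmin} with $F=\Psi_0$ and $\eta=2W\delta^2$. Its first component is
uniform on a box with sides $\sigma\alpha_j$. Apply Lemma~\ref{minty} on each box
$B_2=\prod_j[2^{i_j},2^{i_j+1}]$ with $i_j\geq-1$. This gives
\[
\E\int_{T_\zeta}\frac{dt}{t_1\cdots t_q}
\leq\omega_q(4W\delta^2)^{q/2}\sum_{i_1,\dots,i_q\geq-1}\ \prod_{j\leq q}
\frac{\sqrt{\sigma\alpha_j2^{i_j}}}{\sigma\alpha_j2^{i_j}}
\leq C\delta^q\sigma^{-q/2}.
\]
Together with \eqref{overlap}, this proves \eqref{goal}.
\end{proof}

\begin{remark}
For the NP-hard problem $\min_\X\ell_1\ell_2$, Theorem~\ref{constants} perturbs
the single number $d_1$. The expected number of linear programs is then
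$O(L+\sigma^{-1/2}\ln(2/\epsilon))$.
\end{remark}

\section{Optimality of the complexity bound}\label{s5}

\subsection{Computational model}

Consider a method that knows the exponents, the factors, $L$ and $\epsilon$, and
learns about $\X$ only through queries. A \emph{query} is a lower semicontinuous
quasiconvex function $f:\Omega\to\R\cup\{+\infty\}$, with $\Omega$ as in
Theorem~\ref{convex}. An \emph{oracle} for $\X$ is a rule that assigns to each
query one of its minimizers over $\X$. The value $+\infty$ allows additional
convex constraints. Thus a query can be a linear or convex program over $\X$, or
over the part of $\X$ that belongs to a BB node. The algorithm of \cite{Zhang}
accesses $\X$ in this way, and so does OSCBBA by Theorem~\ref{convex}.

The method may be adaptive and randomized. We call it \emph{correct} if, for every
polytope $\X\subset\Omega$ satisfying \eqref{range} and every oracle for $\X$, it
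returns an $\epsilon$-optimal point with probability at least $2/3$.

\subsection{Matching lower bound}

As is usual for oracle bounds in global optimization (compare \cite{BCG}), we hide
a better solution in one of many places. Here one convex feasible domain must
offer enough such places for every $\alpha\in H_\sigma$.

\begin{theorem}\label{lower}
Let $\alpha^0$ be any exponent vector with $r:=r_0\geq1$. There are affine factors
on $\R^{r+1}$ and positive constants $C,\sigma_0,\epsilon_0$, all depending only
on $\alpha^0$, with the following property. For all $L\geq1$,
$0\leq\sigma\leq\sigma_0$ and $0<\epsilon\leq\epsilon_0$, there is a
full-dimensional polytope $\X$ satisfying \eqref{range} such that, for every
$\alpha\in H_\sigma$, every correct method makes at least
$\Gamma_r(L,\sigma,\epsilon)/C$ queries on $\X$ in expectation.
\end{theorem}

\begin{proof}
\emph{Step 1: the factors.} Take $\ell_j(x)=x_j$ for $j\in J^+$. If $\alpha^0$ is
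in Case I, let
\[
\ell_j\equiv1\ \ (j\in J^-),\qquad \Pi(\xi)=\xi,\qquad
\beta=(\alpha_1,\dots,\alpha_{r+1}).
\]
If it is in Case II, let
\[
\ell_j(x)=x_{r+1}\ \ (j\in J^-),\qquad
\Pi(\xi)=\frac{(\xi_1,\dots,\xi_r,1)}{\xi_{r+1}},\qquad
\beta=(\alpha_1,\dots,\alpha_r,\alpha_--\alpha_+).
\]
We take $\sigma_0\leq1$, and in Case II we also require
$(1+\sigma_0)\alpha_+^0<\alpha_-$. Then $\beta$ is positive on $H_{\sigma_0}$. In
both cases $\Omega$ is the positive orthant, and $\Pi$ is a projective involution
of $\Omega$. It therefore preserves segments, polytopes and interiors. With
$B=\sum_j\beta_j\geq M$ and $\mu=\beta/B$, we have
\[
\nu(\Pi(\xi))=BN_\mu(\xi),\qquad N_\mu(\xi):=\sum_{j=1}^{r+1}\mu_j\ln\xi_j .
\]
Let $\mu^0$ correspond to $\alpha^0$. Since $\mu$ is a smooth positive function of
$\alpha$, there are constants $\underline\mu>0$ and $C_1\geq1$ such that
$\mu_j\geq\underline\mu$ and $\|\mu-\mu^0\|\leq C_1\sigma$ on $H_\sigma$ for all
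$\sigma\leq\sigma_0$. They remain valid if $\sigma_0$ is decreased. Define
\begin{gather*}
\epsilon'=\frac\epsilon M,\qquad
\kappa=\frac{100C_1(\epsilon+\sigma L)}{L^2},\qquad
\rho_0=\frac L{20}\sqrt{\frac{\epsilon}{\epsilon+\sigma L}},\\
C_2=\sqrt{\frac{48}{\underline\mu}\Big(\frac{12}M+\frac r2\Big)},\qquad
\theta=C_2\sqrt\kappa .
\end{gather*}
Note that $\kappa\leq100C_1(\epsilon_0+\sigma_0)$ and
$\kappa\rho_0^2=C_1\epsilon/4$. We choose $\sigma_0$ and $\epsilon_0\leq1$ so
small that $\epsilon'\leq1/50$, $\theta\leq1/4$ and $\theta\rho_0\leq1$.

\emph{Step 2: the polytope.} Write $z(\xi)=(\ln(\xi_j/\xi_{r+1}))_{j\leq r}$ and
\[
R:=\big\{\xi\in[e^{-L/5},e^{L/5}]^{r+1}:\
N_{\mu^0}(\xi)\geq\tfrac\kappa2\|z(\xi)\|^2\big\}.
\]
This set is compact and contains $(1,\dots,1)$. Choose a polytope
$P\subseteq[e^{-L/4},e^{L/4}]^{r+1}$ that contains $\conv R$ in its interior. Take
it so close to $\conv R$ that every point of $P$ agrees with some point of
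$\conv R$ within a factor $e^{\epsilon'}$ in each coordinate. Put $\X=\Pi(P)$.
This polytope does not depend on $\alpha\in H_\sigma$. It satisfies \eqref{range},
as does every polytope in the convex set $\Pi([e^{-L/4},e^{L/4}]^{r+1})$.

Now fix $\alpha\in H_\sigma$. Let $\Delta=(\mu_j-\mu_j^0)_{j\leq r}$,
$z^*=-\Delta/\kappa$ and $N^*=-\kappa\|z^*\|^2/2$. Then $\|z^*\|\leq L/100$ and
$|N^*|=\|\Delta\|\,\|z^*\|/2\leq L/100$. Since $\mu$ and $\mu^0$ both have sum
one, $N_\mu(\xi)=N_{\mu^0}(\xi)+\Delta^\top z(\xi)$. Completing the square gives
\begin{equation}\label{R}
R=\big\{\xi\in[e^{-L/5},e^{L/5}]^{r+1}:\
N_\mu(\xi)\geq N^*+\tfrac\kappa2\|z(\xi)-z^*\|^2\big\}.
\end{equation}
By concavity, $N_\mu\geq N^*$ on $\conv R$. Hence $N_\mu\geq N^*-\epsilon'$
on $P$.

\emph{Step 3: hidden solutions.} For $\|z-z^*\|_\infty\leq L/20$, define
$Y(z)\in\Omega$ by
\[
\ln Y_j(z)=N^*-3\epsilon'+z_j-\sum_{i=1}^r\mu_iz_i,\qquad
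j=1,\dots,r+1,\quad z_{r+1}=0 .
\]
Then $z(Y(z))=z$ and $N_\mu(Y(z))=N^*-3\epsilon'$. Also
$|\ln Y_j(z)|\leq0.01L+0.06+0.12L\leq L/5$. So the polytope
$\X_z:=\conv(\X\cup\{\Pi(Y(z))\})$ satisfies \eqref{range}. An $\epsilon$-optimal
point of $\X_z$ has
\[
\nu\leq B(N^*-3\epsilon')+\epsilon\leq B(N^*-2\epsilon').
\]
By Step 2, \emph{no $\epsilon$-optimal point of $\X_z$ lies in $\X$.}

Let $z,z'$ be two such vectors, and let $\bar Y=(Y(z)+Y(z'))/2$. We claim that
$\bar Y\in R$ if, for some $\rho\geq\rho_0$,
\begin{equation}\label{sep}
\|z-z^*\|_\infty\leq\rho,\qquad\|z'-z^*\|_\infty\leq\rho,\qquad
\min\{1,\|z-z'\|_\infty\}\geq\theta\rho .
\end{equation}
To see this, put $v_j=\ln Y_j(z)-\ln Y_j(z')$. Since $v_j-v_{r+1}=z_j-z_j'$, some
$|v_j|$ is at least $\|z-z'\|_\infty/2\geq\theta\rho/2$. We use
$\ln\cosh u\geq u^2/3$ for $|u|\leq1$, together with $\theta\rho\leq1$ and
$\epsilon\leq4\kappa\rho^2$. This gives
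\[
N_\mu(\bar Y)=N^*-3\epsilon'+\sum_j\mu_j\ln\cosh\frac{v_j}2
\geq N^*-3\epsilon'+\frac{\underline\mu\,\theta^2\rho^2}{48}
\geq N^*+\frac{r\kappa\rho^2}2 .
\]
Each $z_j(\bar Y)$ lies between $z_j$ and $z_j'$, so
$\|z(\bar Y)-z^*\|^2\leq r\rho^2$. The claim now follows from \eqref{R}. Thus,
under \eqref{sep}, the segment joining $\Pi(Y(z))$ and $\Pi(Y(z'))$ meets the
interior of $\X$.

\emph{Step 4: many separated hidden solutions.} Consider all integers $i\geq0$
with $\rho_i:=4^i\rho_0\leq\min\{L/20,1/\theta\}$. The index $i=0$ qualifies, and
the number of indices is
\[
1+\Big\lfloor\log_{16}\min\Big\{1+\frac{\sigma L}\epsilon,\
\frac4{C_1C_2^2\epsilon}\Big\}\Big\rfloor
\geq\frac1{C_3}\ln\Big(2+\frac{\min\{1,\sigma L\}}\epsilon\Big),
\]
where $C_3$ depends only on $\alpha^0$. For each such $i$, take a grid $Z_i$ of
spacing $\theta\rho_i$ in $z^*+[\rho_i/2,\rho_i]^r$ with at least $(2\theta)^{-r}$
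points. Let $Z=\bigcup_iZ_i$. If $i'<i$, points of $Z_i$ and $Z_{i'}$ are at least
$\rho_i/4\geq\theta\rho_i$ apart in the maximum norm. So any two distinct points of
$Z$ satisfy \eqref{sep}, with $\rho$ the larger of their two radii $\rho_i$. Since
$(2\theta)^{-1}$ is a constant multiple of $L/\sqrt{\epsilon+\sigma L}$, we obtain
\[
|Z|\geq\Gamma_r(L,\sigma,\epsilon)/C_4,
\]
where $C_4$ depends only on $\alpha^0$.

\emph{Step 5: counting queries.} Fix any oracle for $\X$. Say that a query $f$
\emph{exposes} $z\in Z$ if its answer $\bar x$ does not minimize $f$ over $\X_z$.
We show that a query exposes at most one point.

The set $S=\{x\in\Omega:f(x)<f(\bar x)\}$ is convex and disjoint from $\X$. If it
is empty, nothing is exposed. Otherwise there is a nonconstant affine function
$\chi$ with $\chi\geq0$ on $\X$ and $\chi\leq0$ on $S$. If $z$ is exposed, $S$
contains a point $(1-t)x+t\,\Pi(Y(z))$ with $x\in\X$ and $0<t\leq1$. This forces
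$\chi(\Pi(Y(z)))\leq0$. If two points were exposed, Step 3 would give an interior
point of $\X$ with $\chi\leq0$, which is impossible.

For $z\in Z$, choose an oracle for $\X_z$ that gives the same answer as the oracle
for $\X$ to every query not exposing $z$. Run a correct method on $\X$ and on
$\X_z$ with the same random choices. Unless the run on $\X$ exposes $z$, the two
runs coincide, and by Step 3 they cannot both succeed. Each run succeeds with
probability at least $2/3$. So the run on $\X$ exposes $z$ with probability at
least $1/3$. Summing over $z\in Z$ shows that the expected number of queries on
$\X$ is at least $|Z|/3$.
\end{proof}

\begin{remark}
Theorems~\ref{main} and~\ref{lower} show that, for small $\sigma$ and $\epsilon$
and all $L\geq1$, the smoothed query complexity of GLMP has the exact order
$\Gamma_{r_0}(L,\sigma,\epsilon)$. For $\sigma=0$ they give the worst-case order
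$(L/\sqrt\epsilon)^{r_0}$. In particular, the change from $\bar p-1$ to $\bar p$
when the sum of the exponents becomes negative is not an artifact of the
reformulation.
\end{remark}

\begin{remark}
The polytope in Theorem~\ref{lower} may have many facets. The theorem does not
restrict algorithms that read $A$ and $b$ directly.
\end{remark}

\section{Conclusions}\label{s6}

We have replaced the iteration bound \eqref{zhang}, of order $\epsilon^{-\bar p}$,
by a worst-case bound of order $\epsilon^{-r/2}$ and a smoothed bound of order
$\ln(1/\epsilon)$. One algorithm attains both. Its complexity
$\Gamma_r(L,\sigma,\epsilon)$ is optimal, up to a factor depending on the
exponents, among methods that access the feasible domain through convex programs.
The study is theoretical, and we have not compared running times numerically. We
leave open the optimal dependence on $\sigma$ when the constant terms are
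perturbed, and the bit complexity of the algorithm when the subproblems are solved
inexactly.

\end{document}
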